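# Uniqueness for linear complementarity systems of arbitrary index

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper determines which time-invariant linear complementarity systems on the nonnegative orthant have at most one solution for every input. No assumption is made on the index, and none of passivity, symmetry, or monotonicity. The state and the multiplier are unique if and only if two conditions hold: the transfer matrix is a P-matrix at large real arguments; and, on each of its irreducible diagonal blocks, the joint spectral radius $\rho(h)$ of the linear pieces of the implicit Euler step satisfies $\int_0 dh/\max\{h,\rho(h)-1\}=\infty$. Otherwise some $C^\infty$ input produces two $C^\infty$ solutions. For an irreducible transfer matrix, we deduce that uniqueness forces every mode to have index at most two. If the feedthrough matrix is also positive semidefinite, then uniqueness implies existence and convergence of the Euler scheme for all Lipschitz inputs and consistent initial states. An example shows that a linear drift alone can destroy uniqueness at index two. The criterion is exact, but it is not a finite test.

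## 1 Introduction

For an ordinary differential equation, uniqueness of solutions is tied to the modulus of continuity of the right-hand side, the classical threshold being Osgood's integral condition [19]. For a linear differential algebraic equation (DAE) with constant coefficients, it is decided at every index by the regularity of a matrix pencil. Much less is known once inequalities enter.

Pang and Stewart [20] introduced differential variational inequalities (DVIs), classified them by an index borrowed from DAEs, and obtained solutions as limits of Euler time stepping. They confined their theory to index at most two and noted that uniqueness can fail at index three. Two questions remain. Does the restriction on the index come from the methods or from the problem? And what exactly makes the solution of a DVI unique? This paper answers both for the basic linear DVI, the *linear complementarity system* (LCS) with an input.

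Earlier results are of three kinds. First, there are sufficient conditions. The main one is passivity, which gives uniqueness of the state and, under further hypotheses, convergence of time stepping [7,8,12]. P-matrix conditions give uniqueness, also at high index, among solutions assembled forward in time from Bohl functions and impulses [6,13]; that class excludes switching times that accumulate backward in time.

Second, there are counterexamples built on such accumulations. They are known for a point mass at a wall [1,22], for the Skorokhod problem (Mandelbaum's example, presented in [3], and [4,5]), and for differential and convolution complementarity problems [23,24].

Third, there are exact classifications for the drift-free index-two problem with two constraints [3,4,23]. With more constraints, conditions on oblique projections are sufficient for that problem [11,17], while Bass [3] describes the cases beyond the classical contraction condition as largely open.

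We characterize uniqueness for every LCS through the time-stepping scheme of [20]. If the transfer matrix is a P-matrix at large real arguments, an implicit Euler step of small size $h$ is a piecewise affine map. Let $\rho(h)$ be the joint spectral radius of its linear pieces. Theorem 6.1 says that the state and multiplier are unique for all inputs if and only if this P-property holds and

$$\int_0 \frac{dh}{\max\{h,\ \rho(h)-1\}}=\infty$$

on every irreducible diagonal block of the transfer matrix. The criterion is the same for integrable multipliers and for $C^\infty$ solutions driven by $C^\infty$ inputs.

There are three consequences.

- If the transfer matrix is irreducible and some mode has index three or more, then some smooth input has two smooth solutions (Theorem 6.2). These solutions have no impacts, so no impact law can choose between them.
- If the transfer matrix is irreducible and the feedthrough matrix is positive semidefinite, then uniqueness implies existence and convergence of the scheme, for Lipschitz inputs and consistent initial states (Theorem 6.3).
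- Uniqueness is not decided by the leading coefficients on which the index is based (Example 6.1).

The main difficulty is that an integrable multiplier can switch on scales far below any given $h$, where a norm adapted to the step $h$ gives no direct information. Lemma 4.1 overcomes this by magnifying the small-scale parts of a trajectory about the switching hyperplanes. Other ingredients have known sources. The use of non-Euclidean norms follows [11,17], and the norms themselves come from [2,21]. Building two solutions from a sign-reversing difference is the device behind the counterexamples in [3,23,24].

### 1.1 Structure of paper

Section 2 formulates the problem and the two conditions. Section 3 constructs norms adapted to the scheme and bounds their distortion. Sections 4 and 5 prove sufficiency and necessity. Section 6 states the resulting criterion and derives its consequences. Section 7 contains concluding remarks.

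## 2 Formulation of the problem

We write $\|\cdot\|$ for the Euclidean norm. For another norm $N$, the induced norm of a matrix $M$ is $N(M)$, and $N$ is *normalized* if $\max_{\|\xi\|=1}N(\xi)=1$. The letter $c$ denotes positive constants that may change from line to line and never depend on $h$. A P-matrix has positive principal minors and a $\mathrm P_0$-matrix has nonnegative ones [10]. The empty minor equals one.

### 2.1 Formal definition

Let $A\in\Re^{n\times n}$, $B\in\Re^{n\times m}$, $C\in\Re^{m\times n}$, and $D\in\Re^{m\times m}$. Given an input $q:[0,T]\to\Re^m$, the LCS is

$$\dot x=Ax+Bu,\quad x(0)=x^0,\qquad 0\le u\ \perp\ y\equiv Cx+Du+q(t)\ge 0. \tag{2.1}$$

A *solution* is a pair $(x,u)$, with $x$ absolutely continuous and $u$ integrable, that satisfies (2.1) almost everywhere. An integrable forcing term in the differential equation can be moved into $q$ by subtracting a particular solution.

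The transfer matrix is $G(s)\equiv D+C(sI-A)^{-1}B$. It determines the operator

$$(G*p)(t)\equiv Dp(t)+\int_0^tCe^{(t-\tau)A}Bp(\tau)\,d\tau .$$

If $(x,u)$ and $(x',u')$ are solutions with the same data, then $p\equiv u-u'$ and $v\equiv y-y'$ satisfy

$$v=G*p,\qquad p_iv_i\le0\quad\text{almost everywhere, for all } i. \tag{2.2}$$

A *smooth branching* for $G$ is a quadruple $(u,y,u',y')$ of $C^\infty$ functions on some interval $[0,T]$ such that $u\ne u'$ and

$$0\le u\perp y\ge0,\qquad 0\le u'\perp y'\ge0,\qquad y-y'=G*(u-u').$$

It gives two distinct $C^\infty$ solutions of (2.1), with $x^0=0$ and the $C^\infty$ input $q\equiv y-G*u$.

### 2.2 Modes, index, and classes

The *mode* $\alpha\subseteq\{1,\dots,m\}$ is the DAE obtained by imposing $y_i=0$ for $i\in\alpha$ and $u_i=0$ for $i\notin\alpha$. It is regular with index at most two exactly when $G_{\alpha\alpha}(s)$ is invertible as a rational matrix and $G_{\alpha\alpha}(s)^{-1}=O(s)$ as $s\to\infty$. This agrees with the count in [20]: the index is one if $D_{\alpha\alpha}$ is nonsingular, and two if $D=0$ and $(CB)_{\alpha\alpha}$ is nonsingular.

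Draw an arc $i\to j$ whenever $G_{ji}$ is not identically zero. The strongly connected components of this graph are the *classes* of $G$, and $G$ is *irreducible* if there is only one. After a permutation, $G$ is block lower triangular with one diagonal block $G_{JJ}$ for each class $J$.

### 2.3 The time-stepping scheme and the two conditions

The implicit Euler scheme of [20], with $x^{h,0}\equiv x^0$, is

$$\begin{aligned}&x^{h,i+1}=x^{h,i}+h\,(Ax^{h,i+1}+Bu^{h,i+1}),\\ &0\le u^{h,i+1}\perp Cx^{h,i+1}+Du^{h,i+1}+q((i+1)h)\ge0 .\end{aligned} \tag{2.3}$$

Put $E_h\equiv(I-hA)^{-1}$ and $D^h\equiv G(1/h)=D+hCE_hB$. Each step is a linear complementarity problem (LCP) with matrix $D^h$. The first condition is:

**(P)** There is $h_0\in(0,1)$ such that $E_h$ exists and $D^h$ is a P-matrix for all $h\in(0,h_0]$.

Under (P), the map $x^{h,i}\mapsto x^{h,i+1}$ is piecewise affine, and its linear pieces are among the matrices

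$$\Phi_\alpha(h)\equiv E_h-h\,E_hB_{\cdot\alpha}\,(D^h_{\alpha\alpha})^{-1}C_{\alpha\cdot}E_h,\qquad \Phi_\emptyset(h)\equiv E_h .$$

The *joint spectral radius* of a compact set $\mathcal M$ of real square matrices is

$$\rho(\mathcal M)\equiv\lim_{l\to\infty}\ \max\{\|M_l\cdots M_1\|^{1/l}:M_i\in\mathcal M\}.$$

It depends continuously on $\mathcal M$. For a block triangular set, it is the largest of the joint spectral radii of the diagonal blocks [15]. We use two further facts.

- (Rota and Strang [21]) If $\rho'>\rho(\mathcal M)$, there is a norm with $N(M)\le\rho'$ for all $M\in\mathcal M$.
- (Barabanov [2]) If $\rho(\mathcal M)>0$ and $\mathcal M$ has no nontrivial common invariant subspace, there is a norm with $\max_{M\in\mathcal M}N(M\xi)=\rho(\mathcal M)N(\xi)$ for all $\xi$.

For a class $J$, let $\rho_J(h)$ be the joint spectral radius of $\{\Phi_\alpha(h):\alpha\subseteq J\}$. The second condition is:

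**(O)** For every class $J$, $\displaystyle\ \int_0^{h_0}\frac{dh}{\max\{h,\ \rho_J(h)-1\}}=\infty$.

### 2.4 Reduction to a single class

**Lemma 2.1**

(a) *A smooth branching for a principal submatrix of $G$ yields one for $G$.*

(b) *If (2.2) has only the integrable solution $p=0$ for each block $G_{JJ}$, the same holds for $G$.*

(c) *Condition (P) holds for $G$ if and only if it holds for every $G_{JJ}$. If it holds for $G_{JJ}$, then divergence of the integral for $J$ does not depend on the realization of $G_{JJ}$, and the integral diverges when $G_{JJ}$ is constant.*

*Proof* (a) Extend $u$ and $u'$ by zero and let $v\equiv G*(u-u')$. For each new index $i$, let $y_i'$ be a constant exceeding $\max|v_i|$, and put $y_i\equiv y_i'+v_i$.

(b) Treat the classes in triangular order.

(c) Each principal minor of $G$ is a product of principal minors of its diagonal blocks. This gives the first assertion.

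Let $\mathcal R$ be the reachable subspace of $(A,B_{\cdot J})$ and $\mathcal U$ the unobservable subspace of $(C_{J\cdot},A)$. Both are invariant under $\Phi_\alpha(h)$ for $\alpha\subseteq J$. On $\mathcal R\cap\mathcal U$ and on $\Re^n/\mathcal R$, these matrices act as $E_h=I+O(h)$. On $\mathcal R/(\mathcal R\cap\mathcal U)$, they act as the corresponding matrices of a minimal realization. Passing to that realization therefore changes $\max\{h,\rho_J(h)-1\}$ by a bounded factor. If $G_{JJ}$ is constant, the last quotient is zero and $\rho_J(h)\le1+ch$. □

We call the system *reduced* if $G$ is irreducible, $(A,B,C)$ is controllable and observable, and $n\ge1$. We then write $\rho(h)$ for $\rho_J(h)$.

## 3 Norms adapted to the scheme

In this section the system is reduced and $D$ is a $\mathrm P_0$-matrix. The latter property follows from (P), since $D^h\to D$. Define

$$\mathbf F(\xi)\equiv\{A\xi+Bp:\ p_i\,(C\xi+Dp)_i\le0\ \text{ for all } i\}.$$

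The state $\xi$ generated by a solution $p$ of (2.2) satisfies $\dot\xi\in\mathbf F(\xi)$ and $\xi(0)=0$.

### 3.1 The growth rate

The first lemma uses a parametrization familiar from error bounds for P-matrix LCPs [9].

**Lemma 3.1** *Assume (P), and let $h\le h_0$, $\zeta\in\Re^n$, and $\vartheta\in[0,1]^m$. The equations*

$$\xi=\zeta+h(A\xi+Bp),\qquad \vartheta_i(C\xi+Dp)_i+(1-\vartheta_i)p_i=0\quad(1\le i\le m)$$

*have a unique solution. It satisfies $\xi=\sum_\alpha\pi_\alpha\Phi_\alpha(h)\zeta$, where the weights $\pi_\alpha\ge0$ sum to one and are proportional to*

$$\det D^h_{\alpha\alpha}\ \prod_{i\in\alpha}\vartheta_i\ \prod_{i\notin\alpha}(1-\vartheta_i).$$

*Proof* With $\Theta\equiv\operatorname{diag}\vartheta$, elimination of $\xi$ gives $(I-\Theta+\Theta D^h)p=-\Theta CE_h\zeta$. The variable $\vartheta_i$ occurs only in the $i$th equation, and does so affinely. Hence the determinant and the numerators in Cramer's rule are the multiaffine interpolants of their values at the vertices of $[0,1]^m$. At the vertex with support $\alpha$, the determinant is $\det D^h_{\alpha\alpha}>0$ and $\xi=\Phi_\alpha(h)\zeta$. □

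If $w\in\mathbf F(\xi)$, the equations of the lemma hold with $\zeta=\xi-hw$ and some $\vartheta$. Conversely, $\xi=\Phi_\alpha(h)\zeta$ implies $(\xi-\zeta)/h\in\mathbf F(\xi)$. Thus, for any norm $N$ and any $b>0$,

$$\max_\alpha N(\Phi_\alpha(h))\le\frac1b\quad\Longleftrightarrow\quad N(\xi-hw)\ge bN(\xi)\ \text{ whenever } w\in\mathbf F(\xi). \tag{3.1}$$

Under (P), define the *growth rate*

$$\omega(h)\equiv\max\Big\{1,\ \frac{1-1/\rho(h)}{h}\Big\},\qquad\text{so that } 1\le\omega(h)<1/h .$$

**Lemma 3.2** *Assume (P).*

(a) *If $\omega(h)<\omega'<1/h$, there is a norm such that $N(\xi-\tau w)\ge(1-\tau\omega')N(\xi)$ for all $\tau\ge h$ and $w\in\mathbf F(\xi)$.*

(b) *The function $\omega$ is nonincreasing.*

(c) *For each $\kappa>0$, condition (O) is equivalent to*

$$\sum_{j\ \mathrm{large}}\frac{2^j}{\omega(\exp(-\kappa2^j))}=\infty. \tag{3.2}$$

*Proof* Since $1/(1-h\omega')>\rho(h)$, the Rota–Strang theorem and (3.1) give (a) for $\tau=h$. Convexity of $\tau\mapsto N(\xi-\tau w)$ extends it to $\tau\ge h$.

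Let $h<\tau\le h_0$. If $\tau\omega'<1$, then (a) and (3.1) give $\omega(\tau)\le\omega'$. Otherwise $\omega(\tau)<1/\tau\le\omega'$. Letting $\omega'\downarrow\omega(h)$ proves (b).

Where $\rho(h)\le2$, the quantities $h\omega(h)$ and $\max\{h,\rho(h)-1\}$ agree within a factor of two. Elsewhere both are at least $1/2$. So (O) means $\int_0 dh/(h\omega(h))=\infty$. Substituting $h=e^{-l}$ and using (b) gives (c). □

### 3.2 Distortion of the norms

For a nonnegative diagonal matrix $\Lambda$, the $\mathrm P_0$-property gives $\det(I+D\Lambda)\ge1$. Put

$$A_\Lambda\equiv A-B\Lambda(I+D\Lambda)^{-1}C .$$

This is the closed-loop matrix of the feedback $p=-\Lambda(C\xi+Dp)$, so $A_\Lambda\xi\in\mathbf F(\xi)$. For $k\ge1$ and $0\le\Lambda\le kI$, Cramer's rule gives

$$\|(I+D\Lambda)^{-1}\|\le ck^{m-1},\qquad\|A_\Lambda\|\le ck^m. \tag{3.3}$$

Let $I_\alpha$ be the diagonal matrix with ones in the positions in $\alpha$ and zeros elsewhere.

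**Lemma 3.3** *The matrices $A_\Lambda$, $0\le\Lambda\le I$, have no nontrivial common invariant subspace.*

*Proof* Suppose $V$ is one. Taking $\Lambda=0$ shows $AV\subseteq V$. By observability and controllability, the sets

$$P\equiv\{i:C_{i\cdot}V\ne\{0\}\},\qquad Q\equiv\{i:B_{\cdot i}\notin V\}$$

are nonempty. Choose a shortest path $i_0\to\dots\to i_l$ from $P$ to $Q$, where $l=0$ is allowed. Among its vertices, only $i_0$ lies in $P$ and only $i_l$ lies in $Q$.

For $r<l$, the vectors $A^jB_{\cdot i_r}$ lie in $V$ and are annihilated by $C_{i_{r+1}\cdot}$. Hence $D_{i_{r+1}i_r}=G_{i_{r+1}i_r}\ne0$. Since the path is shortest, $D_{i_{r'}i_r}=0$ for $r'>r+1$.

Let $\alpha$ be the vertex set of the path, $\Lambda\equiv tI_\alpha$, and $M\equiv\Lambda(I+D\Lambda)^{-1}$. The matrix $M$ is supported on $\alpha\times\alpha$, and its Neumann series gives

$$M_{i_li_0}=(-1)^l\,t^{l+1}\prod_{r<l}D_{i_{r+1}i_r}+O(t^{l+2})\ne0$$

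for small $t>0$. For $\xi\in V$, the vector $BMC\xi$ equals $B_{\cdot i_l}M_{i_li_0}C_{i_0\cdot}\xi$ modulo $V$. It therefore lies outside $V$ for some $\xi\in V$, contradicting $A_\Lambda V\subseteq V$. □

Bounding the distortion of a norm through irreducibility is a standard device; see [16]. We need a version that tracks the dependence on the growth rate.

**Lemma 3.4** *There are $\tau_0\in(0,1]$ and $c$ with the following property. If $0<\tau\le\tau_0$ and a normalized norm satisfies*

$$N(\xi-\tau A_\Lambda\xi)\ge\tfrac12N(\xi)\quad\text{for all }\xi\text{ and all }0\le\Lambda\le I,$$

*then $\|\xi\|\le c\,\tau^{1-n}N(\xi)$ for all $\xi$.*

*Proof* By Lemma 3.3, the images of any nonzero vector under products of at most $n-1$ matrices $A_\Lambda$ span $\Re^n$; the empty product is included. By compactness, there is $c_0>0$ such that for all unit vectors $\xi,\zeta$, some such product $M$ has $|\zeta^TM\xi|\ge2c_0$.

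The matrices $T_\Lambda\equiv\tau^{-1}[(I-\tau A_\Lambda)^{-1}-I]$ converge uniformly to $A_\Lambda$ as $\tau\to0$. For small $\tau_0$, their products have the same property with $c_0$ in place of $2c_0$. By hypothesis, $N(T_\Lambda)\le3/\tau$.

Let $\zeta$ be a subgradient of $N$ at a unit vector where $N=1$. Then $\|\zeta\|=1$ and $|\zeta^Tz|\le N(z)$ for all $z$. For a unit vector $\xi$ and a suitable product $M$ of the $T_\Lambda$, we obtain $c_0\le N(M\xi)\le(3/\tau)^{n-1}N(\xi)$. □

**Proposition 3.1** *Assume (P), write $\omega\equiv\omega(h)$, and suppose $4h\omega\le\tau_0$. There is a norm such that, for all $\xi$ and all $w\in\mathbf F(\xi)$,*

$$N(\xi)\le\|\xi\|\le c\,\omega^{n-1}N(\xi),\qquad N(\xi-hw)\ge(1-2h\omega)N(\xi).$$

*Proof* Apply Lemma 3.2(a) with $\omega'=2\omega$ and normalize. Then apply Lemma 3.4 with $\tau=\tau_0/(4\omega)\ge h$. □

## 4 Sufficiency of the conditions

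### 4.1 From finite steps to curves

Proposition 3.1 controls $N$ over backward steps of size $h$. It does not bound the derivative of $N$ along a trajectory. The next lemma bridges this gap with an error that is a power of $h$, however often the trajectory switches.

A finite set $\mathcal H$ of hyperplanes through the origin divides $\Re^n$ into *cells*. Two points are in the same cell if each defining linear form has the same sign ($+$, $-$, or $0$) at both.

**Lemma 4.1** *Let $\theta\equiv3^{-|\mathcal H|}$. There is a constant $c$, depending only on $\mathcal H$, with the following property. Let $N:\Re^n\to\Re$ be convex and 1-Lipschitz, let $\xi:[a,b]\to\Re^n$ be 1-Lipschitz, let $\gamma\ge0$ be integrable, and let $h,r>0$. Suppose that for almost all $t$,*

$$N(z)-N(z-h\dot\xi(t))\le h\gamma(t)\quad\text{for all $z$ in the cell of $\xi(t)$ with }\|z-\xi(t)\|\le r. \tag{4.1}$$

*Then*

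$$N(\xi(b))-N(\xi(a))\le\int_a^b\gamma\,dt+c\,(h/r)^\theta\,(b-a+r).$$

*Proof* Write

$$e(s,t)\equiv N(\xi(t))-N(\xi(s))-\int_s^t\gamma .$$

This quantity is additive over adjacent intervals and is at most $t-s$. By enlarging $c$, we may therefore assume that $h/r$ is below any threshold depending only on $\mathcal H$.

Let $S$ be the intersection of all the hyperplanes, with $S=\Re^n$ if there are none. The subspace $S$ is a cell. Put $d(t)\equiv\operatorname{dist}(\xi(t),S)$. At almost every $t$ with $d(t)=0$ we have $\dot\xi(t)\in S$, so (4.1) applies to $z=\xi(t)+h\dot\xi(t)$. Convexity then gives

$$\frac{d}{dt}N(\xi(t))\le\gamma(t)\quad\text{almost everywhere on }\{d=0\}. \tag{4.2}$$

This proves the lemma when $\mathcal H$ is empty. We proceed by induction on $|\mathcal H|$. Set

$$M\equiv(r/h)^\theta\ge2,\qquad\eta\equiv\frac{r}{10M^2}.$$

*Step 1: arcs far from $S$.* Consider any 1-Lipschitz curve that satisfies (4.1) with radius $r/2$ and stays at distance at least $\eta$ from $S$ on $[s,t]$.

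There is $\kappa\in(0,1]$ such that every point $z$ is at distance at least $\kappa\operatorname{dist}(z,S)$ from some hyperplane in $\mathcal H$. Divide $[s,t]$ into at most $1+2(t-s)/(\kappa\eta)$ pieces of length at most $\kappa\eta/2$. On each piece, one hyperplane stays at distance at least $\kappa\eta/2$ from the curve. After deleting that hyperplane, (4.1) still holds on the piece with radius $\kappa\eta/4$. Summing the induction hypothesis over the pieces gives

$$e(s,t)\le\varepsilon\,(t-s+\eta),\qquad\varepsilon\equiv c\,(h/\eta)^{3\theta}. \tag{4.3}$$

Since $\theta\le1/3$, we have $h/\eta=10(h/r)^{1-2\theta}\le10(h/r)^{1/3}$. Hence $\varepsilon\le c(h/r)^\theta$, and we may assume $\varepsilon\le1$.

*Step 2: magnification.* Return to the given curve. Suppose $d_0\equiv\min_{[s,t]}d>0$ and $t-s\le2M^2d_0$. We claim that

$$e(s,t)\le\varepsilon(t-s)+3d(s). \tag{4.4}$$

If $d_0\ge\eta$, this follows from (4.3). Otherwise let $\sigma\equiv\eta/d_0>1$, let $z^0$ be the point of $S$ nearest to $\xi(s)$, and define

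$$\zeta(\tau)\equiv z^0+\sigma\big(\xi(s+\tau/\sigma)-z^0\big),\qquad0\le\tau\le\bar\tau\equiv\sigma(t-s).$$

Every hyperplane contains $z^0$, so corresponding points of $\zeta$ and $\xi$ lie in the same cell. The two curves also have the same velocity at those points. On $[s,t]$,

$$\|\xi-z^0\|\le d_0+2(t-s)\le5M^2d_0,$$

so corresponding points are within $5M^2\eta=r/2$ of each other. Thus $\zeta$ satisfies (4.1) with radius $r/2$ and the function $\gamma(s+\tau/\sigma)$. It stays at distance at least $\eta$ from $S$, and Step 1 gives

$$N(\zeta(\bar\tau))-N(\zeta(0))\le\sigma\int_s^t\gamma+\varepsilon\sigma\,(t-s+d_0).$$

By convexity,

$$N(\xi(t))-N(z^0)\le\sigma^{-1}\big[N(\zeta(\bar\tau))-N(z^0)\big].$$

Also $N(\zeta(0))-N(z^0)\le\sigma d(s)$ and $N(z^0)-N(\xi(s))\le d(s)$. Combining these four inequalities proves (4.4).

*Step 3: arcs that avoid $S$.* Suppose $d>0$ on $[s,t]$. Starting at $s$, divide this interval into consecutive blocks $K_1,\dots,K_{l+1}$ such that, with $d_i\equiv\min_{K_i}d$,

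$$|K_i|=Md_i\quad(i\le l),\qquad|K_{l+1}|\le Md_{l+1}.$$

This is possible because the length of a growing block increases continuously while its minimum of $d$ does not increase. There are finitely many blocks since $d$ is bounded away from zero.

The function $d$ is 1-Lipschitz, so the minima on adjacent blocks differ by a factor of at most $M+1$. Hence

$$|K_i|+|K_{i+1}|\le M(M+2)\min\{d_i,d_{i+1}\}\le2M^2\min\{d_i,d_{i+1}\}.$$

Cut $[s,t]$ at one minimizer of $d$ in each of $K_1,\dots,K_l$. Every resulting piece lies in at most two adjacent blocks, so (4.4) applies to it. Since $\sum_{i\le l}d_i\le(t-s)/M$, we obtain

$$e(s,t)\le(\varepsilon+3/M)(t-s)+3d(s). \tag{4.5}$$

By continuity, (4.5) also holds if $d>0$ only on the open interval $(s,t)$.

*Step 4: the whole curve.* Let $a'$ be the first time at which $d\le\eta$, with $a'\equiv b$ if there is none. Apply (4.3) on $[a,a']$. On $[a',b]$, use (4.2) on $\{d=0\}$ and (4.5) on each component of $\{d>0\}$. The contributions can be summed because $N\circ\xi$ is Lipschitz. Only a component starting at $a'$ can have $d\neq0$ at its left endpoint. Therefore

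$$e(a,b)\le(\varepsilon+3/M)(b-a)+4\eta\le c\,(h/r)^\theta(b-a+r).\qquad\square$$

### 4.2 The uniqueness theorem

**Proposition 4.1** *Let the system be reduced and satisfy (P). There is $\beta\in(0,1)$ with the following property. For every absolutely continuous solution of $\dot\xi\in\mathbf F(\xi)$ on $[0,T]$, there is a constant $c$ such that*

$$\|\xi(b)\|\le c\,\omega(h)^n\,e^{2\omega(h)(b-a)}\,\big(\|\xi(a)\|+h^\beta\big) \tag{4.6}$$

*whenever $0\le a\le b\le T$, $h\le h_0$, and $4h\omega(h)\le\tau_0$.*

*Proof* The pairs $(\xi,p)$ admitted in the definition of $\mathbf F$ form a union of $2^m$ polyhedral cones. Their projections onto the $\xi$-space are polyhedral cones. Let $\mathcal H$ consist of hyperplanes defining these projections. If $z$ and $\xi$ lie in the same cell, they lie in the same projections. Hoffman's error bound [14] then gives a constant $L$ such that

$$\operatorname{dist}(w,\mathbf F(z))\le L\|z-\xi\|\quad\text{for all }w\in\mathbf F(\xi). \tag{4.7}$$

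Take $\theta$ from Lemma 4.1 and $N$ from Proposition 3.1. Put $\beta\equiv\theta/4$, $r\equiv h^\beta$, and $\omega\equiv\omega(h)$. Reparametrize the curve by

$$\sigma(t)\equiv t/r+\int_0^t\|\dot\xi\|,\qquad\text{and let}\quad\mu\equiv(1+r\|\dot\xi\|)^{-1}.$$

As a function of $\sigma$, the curve is 1-Lipschitz with velocity $r\mu\dot\xi$. A step of size $h/r$ along this velocity is $h\mu\dot\xi$.

Let $z$ be in the cell of $\xi(t)$ with $\|z-\xi(t)\|\le r$. By homogeneity, $\mu\dot\xi\in\mathbf F(\mu\xi)$, and $\mu\xi$ is in the same cell. By (4.7), some $w\in\mathbf F(z)$ satisfies $\|w-\mu\dot\xi\|\le L(r+(1-\mu)\|\xi\|)$. Proposition 3.1 gives

$$N(z)-N(z-h\mu\dot\xi)\le h\,g(t),\qquad g\equiv2\omega N(\xi)+(2\omega+L)r+L(1-\mu)\|\xi\|.$$

Thus Lemma 4.1 applies with step $h/r$, radius $r$, and $\gamma=rg$.

The curve is bounded and has finite length, and $(1-\mu)(1+r\|\dot\xi\|)=r\|\dot\xi\|$. Consequently

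$$\int_{\sigma(a)}^{\sigma(b)}\gamma\,d\sigma=\int_a^bg\,(1+r\|\dot\xi\|)\,dt\le2\omega\int_a^bN(\xi)\,dt+c\,\omega r .$$

The error term in Lemma 4.1 is at most $c(h/r^2)^\theta/r\le ch^\beta$. Hence

$$N(\xi(b))\le N(\xi(a))+c\,\omega h^\beta+2\omega\int_a^bN(\xi)\,dt .$$

Gronwall's inequality and the distortion bound in Proposition 3.1 yield (4.6). □

**Theorem 4.1** *Under (P) and (O), the LCS (2.1) has at most one solution for every $T$, $x^0$, and $q$.*

*Proof* By Lemma 2.1, it suffices to show that (2.2) forces $p=0$ when $G$ is irreducible. A P-matrix reverses the sign of no nonzero vector [10]. This settles the case of constant $G$, so we may assume that the system is reduced.

Let $\xi$ be the state generated by $p$, and suppose it is not identically zero. For large $j$, let $t_j$ be the first time at which $\|\xi\|=\exp(-2^j)$. Put $h_j\equiv\exp(-2^j/\beta)$ and $\omega_j\equiv\omega(h_j)$.

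If $j$ is large and $\omega_j^n\le\exp(2^j/8)$, then (4.6) applies on $[t_j,t_{j-1}]$ and gives

$$\exp(-2^{j-1})\le2c\,\exp\big(2^j/8+2\omega_j(t_{j-1}-t_j)-2^j\big).$$

For large $j$, this implies $2^j/\omega_j\le8(t_{j-1}-t_j)$. For the remaining large $j$, we have $2^j/\omega_j\le2^j\exp(-2^j/(8n))$. Therefore $\sum_j2^j/\omega_j<\infty$, contradicting Lemma 3.2(c).

So $\xi$ vanishes identically. Then $Bp=0$ and $v=Dp=D^hp$ almost everywhere. Since $D^h$ is a P-matrix, $p=0$. □

## 5 Necessity of the conditions

We first dispose of two cases in which branching is immediate.

**Lemma 5.1** *There is a smooth branching if $D$ is not a $\mathrm P_0$-matrix, or if a principal minor of $G$ vanishes identically.*

*Proof* In the first case, there is a nonzero vector $p$, with support $\alpha$, such that $p_i(Dp)_i<0$ for all $i\in\alpha$ [10]. Regard $p$ as a constant function. On a short interval, the components of $v\equiv G*p$ in $\alpha$ keep the signs of $Dp$. Hence $(p_\alpha^+,v_\alpha^+,p_\alpha^-,v_\alpha^-)$ is a smooth branching for $G_{\alpha\alpha}$.

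In the second case, choose a nonzero polynomial vector $P(s)$ with $G_{\alpha\alpha}(s)P(s)=0$. Let $p\equiv P(d/dt)g$, where $g\ne0$ is smooth with compact support in $(0,T)$. Laplace transforms show that $p\ne0$ and $G_{\alpha\alpha}*p=0$. Take $y=y'=0$, let $u'$ be a large positive constant vector, and put $u\equiv u'+p$.

In both cases Lemma 2.1(a) completes the proof. □

### 5.1 Amplification by smooth pulses

In this subsection the system is reduced, $D$ is a $\mathrm P_0$-matrix, and one of the following holds:

(i) some principal minor of $D^h$ is negative for all small $h$, in which case we set $\omega(h)\equiv1/h$;

(ii) condition (P) holds and (O) fails.

In either case, the series (3.2) converges for every $\kappa>0$, and $\omega(h)\to\infty$ as $h\to0$. The next lemma shows that polynomially large feedback gains attain a growth rate comparable to $\omega(h)$.

**Lemma 5.2** *There is an integer $\nu\ge1$ such that the following holds for all small $h$, with $k\equiv h^{-\nu}$. If a normalized norm $N$ and a real number $\lambda$ satisfy*

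$$N(\xi-\tau A_\Lambda\xi)\ge(1-\tau\lambda)N(\xi)\quad\text{for all }\xi,\ \tau\ge0,\ 0\le\Lambda\le kI, \tag{5.1}$$

*then $\omega(h)\le2\lambda^++1$.*

*Proof* The conclusion is clear if $\lambda\ge1/(2h)$. Suppose $\lambda<1/(2h)$. Then each $I-hA_\Lambda$ is invertible, and

$$N((I-hA_\Lambda)^{-1})\le1+2h\lambda^+ .$$

The principal minors of $D^h$ are rational in $h$ and bounded near zero. Those that are not identically zero have modulus at least $h^l$ for some fixed $l$ and all small $h$.

In case (i), let $\alpha$ index a negative minor. The polynomial

$$t\mapsto\det(I+tD^hI_\alpha)=\sum_{\alpha'\subseteq\alpha}t^{|\alpha'|}\det D^h_{\alpha'\alpha'}$$

equals one at $t=0$. If $\nu>l$, it is negative at $t=k$, so it has a zero in between. The identity

$$\det(I-hA_\Lambda)\det(I+D\Lambda)=\det(I-hA)\det(I+D^h\Lambda)$$

now contradicts the invertibility of $I-hA_\Lambda$.

In case (ii), apply Lemma 3.1 with $\vartheta_i=k/(1+k)$ on $\alpha$ and $\vartheta_i=0$ elsewhere. It expresses $(I-hA_{kI_\alpha})^{-1}$ as a convex combination of the $\Phi_{\alpha'}(h)$, $\alpha'\subseteq\alpha$, with weights proportional to $k^{|\alpha'|}\det D^h_{\alpha'\alpha'}$. The proper subsets have total weight at most $ch^{\nu-l}$, and $\|\Phi_{\alpha'}(h)\|\le ch^{-l}$. Lemma 3.4 with $\tau=h$ therefore gives

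$$N\big(\Phi_\alpha(h)-(I-hA_{kI_\alpha})^{-1}\big)\le c\,h^{\nu-2l+1-n}\le h,$$

provided $\nu>2l+n$ and $h$ is small. Thus $\rho(h)\le1+h(2\lambda^++1)$, which implies the assertion. □

A *pulse* is a $C^\infty$ solution, on a compact interval and with $\xi$ nowhere zero, of

$$\begin{gathered}\dot\xi=A\xi+B(u-u'),\qquad y-y'=C\xi+D(u-u'),\\ 0\le u\perp y\ge0,\qquad0\le u'\perp y'\ge0,\end{gathered} \tag{5.2}$$

such that $u=u'=0$ and $y=\|C\|\,\|\xi\|\,\mathbf 1$ near both endpoints. Here $\mathbf 1$ is the vector of ones. Two pulses whose values of $\xi$ match at a junction concatenate to a $C^\infty$ solution of (5.2).

**Proposition 5.1** *For small $h$, put $k\equiv h^{-\nu}$ and $\delta\equiv k^{-(mn+2m+1)}$. There is a norm with $N\le\|\cdot\|\le N/\delta$ such that every $\xi^0\ne0$ is the initial value of a pulse on $[0,\delta]$ with the following properties:*

(a) *$N(\xi(\delta))\ge e^{\delta\omega(h)/4}N(\xi^0)$, and $\|\xi(t)\|\le2\|\xi^0\|$ throughout;*

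(b) *for each $l\ge0$, the $l$th derivatives of $\xi,u,y,u',y'$ are bounded by $c_l\,h^{-b_l}\|\xi^0\|$, where $c_l$ and $b_l$ do not depend on $h$ or $\xi^0$.*

*Proof* *The norm.* By Lemma 3.3 and Barabanov's theorem, there are a normalized norm and a number $\lambda$ such that

$$\max_{0\le\Lambda\le kI}N(\xi+\delta A_\Lambda\xi)=(1+\delta\lambda)N(\xi)\quad\text{for all }\xi. \tag{5.3}$$

By (3.3), $\lambda\le ck^m$. The triangle inequality, applied to

$$(1+\tau/\delta)\,\xi=(\xi-\tau A_\Lambda\xi)+(\tau/\delta)(\xi+\delta A_\Lambda\xi),$$

shows that (5.1) holds. Lemma 5.2 gives $\lambda\ge(\omega(h)-1)/2$. Lemma 3.4, with $\tau$ a small multiple of $k^{-m}$, gives

$$\|\xi\|\le c\,k^{m(n-1)}N(\xi)\le N(\xi)/\delta. \tag{5.4}$$

*The pulse.* By homogeneity, assume $\|\xi^0\|=1$. Let $\Lambda$ attain the maximum in (5.3) at $\xi^0$. We smooth the feedback $p=-\Lambda v$ in time and give it a small dead zone.

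Fix smooth functions $\chi,\psi:\Re\to\Re$ such that

- $\chi=0$ on $(-\infty,1]$, $\ 0\le\chi'\le1$, and $\chi(s)=s-2$ for $s\ge3$;
- $\psi(s)\ge s^+$, with equality for $|s|\ge1$.

Let $\chi_\delta(s)\equiv\delta\chi(s/\delta)$ and $\psi_\delta(s)\equiv\delta\psi(s/\delta)$, acting componentwise on vectors. Choose smooth cutoffs $\varphi_1,\varphi_2:[0,\delta]\to[0,1]$ such that $\varphi_i$ vanishes within $i\delta^2$ of the endpoints and equals one at distance at least $(i+1)\delta^2$ from them. Their $l$th derivatives can be taken to be $O(\delta^{-2l})$. Define

$$\begin{aligned}u&\equiv\varphi_2\Lambda\chi_\delta(-v),& y&\equiv\varphi_1\psi_\delta(v)+(1-\varphi_1)\|C\|\,\|\xi\|\,\mathbf 1,\\ u'&\equiv\varphi_2\Lambda\chi_\delta(v),& y'&\equiv y-v,\end{aligned}$$

where $v=v(t,\xi)$ solves

$$v+\varphi_2(t)\,D\Lambda\,\big[\chi_\delta(v)-\chi_\delta(-v)\big]=C\xi. \tag{5.5}$$

The Jacobian in $v$ of the left side has the form $I+D\Lambda'$ with $0\le\Lambda'\le kI$. Its inverse is bounded by (3.3). By Hadamard's global inverse function theorem, (5.5) has a unique solution, which is smooth in $(t,\xi)$ and Lipschitz in $\xi$. Let $\xi(t)$ solve $\dot\xi=A\xi+B(u-u')$ from $\xi^0$.

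Equation (5.5) is the second equation in (5.2). Where $\varphi_1<1$ we have $v=C\xi$, so $y\ge v^+$ everywhere. Hence $y,y'\ge0$. If $u_i>0$, then $\varphi_1=1$ and $v_i<-\delta$, so $y_i=0$. If $u_i'>0$, then $\varphi_1=1$ and $v_i>\delta$, so $y_i'=0$. Thus (5.2) holds.

*The estimates.* The bracket in (5.5) equals $v+O(\delta)$. By (3.3),

$$\dot\xi=A_{\varphi_2\Lambda}\,\xi+O(k^{m+1}\delta).$$

It follows that $\|\xi(t)-\xi^0\|\le c\delta k^m\le1/2$. Since $\varphi_2=1$ outside a set of measure $6\delta^2$,

$$\xi(\delta)=\xi^0+\delta A_\Lambda\xi^0+O(\delta^2k^{2m}).$$

By (5.4) and the choice of $\delta$, the error has $N$-norm at most $\delta N(\xi^0)$ for small $h$. Therefore

$$N(\xi(\delta))\ge\big(1+\delta(\omega(h)-3)/2\big)N(\xi^0).$$

This gives (a), because $\omega(h)\to\infty$ and $\delta\omega(h)\to0$.

For (b), differentiate (5.5) and the differential equation repeatedly. Each resulting derivative is a fixed polynomial in $\xi$, $\Lambda$, the inverse Jacobian, and the values and derivatives of $\varphi_1,\varphi_2,\chi_\delta,\psi_\delta$, and of the Euclidean norm on $\{1/2\le\|\xi\|\le2\}$. Each of these quantities is bounded by a constant times a power of $1/h$. □

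### 5.2 Assembling two solutions

**Theorem 5.1** *If (P) fails, or if (P) holds and (O) fails, then $G$ has a smooth branching.*

*Proof* A rational function has a fixed sign for small $h>0$ unless it vanishes identically. By Lemmas 2.1 and 5.1, we may therefore work in the setting of Sect. 5.1.

The series (3.2) converges for every $\kappa>0$. Choose increasing integers $j_l\ge l$ such that, for $\kappa=1/l$, its tail starting at $j_l$ is at most $2^{-l}$. Put $h_j\equiv\exp(-2^j/l)$ for $j_l\le j<j_{l+1}$. Then

$$\sum_j\frac{2^j}{\omega(h_j)}<\infty,\qquad\sum_jh_j<\infty,\qquad\log(1/h_j)=o(2^j). \tag{5.6}$$

Let $\delta_j$ be the pulse length belonging to $h_j$, and let $a_j\equiv\exp(-2^j)$.

For large $j$, *stage $j$* starts from a state with $a_j\le\|\xi\|\le2a_j$. It applies the pulses of Proposition 5.1, with $h=h_j$, until a pulse ends with $\|\xi\|\ge a_{j-1}$. Throughout the stage, $\|\xi\|\le2a_{j-1}$. In particular, stage $j-1$ can start from its final state.

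After pulses of total duration $t$, we have $\|\xi\|\ge e^{t\omega(h_j)/4}\delta_ja_j$. For large $j$, the stage therefore lasts at most

$$\delta_j+\frac{4\,(2^{j-1}+\log(1/\delta_j))}{\omega(h_j)}\ \le\ h_j+\frac{4\cdot2^j}{\omega(h_j)}.$$

These durations are summable by (5.6). During the stage, the $l$th derivatives are bounded by $c_lh_j^{-b_l}a_{j-1}$. For each fixed $l$, this tends to zero as $j\to\infty$, again by (5.6).

Fix a large $j_*$. For each $i>j_*$, start at time zero with $\|\xi\|=a_i$ and run the stages $i,i-1,\dots,j_*$. This gives a $C^\infty$ solution of (5.2) on an interval $[0,T_i]$, ending with $\|\xi\|\ge a_{j_*-1}$. The times $T_i$ and the derivatives of every order are bounded independently of $i$. The bound on $\dot\xi$ also keeps $T_i$ away from zero.

By the Arzelà–Ascoli theorem, we may pass to a subsequence along which $T_i\to T_*>0$ and the solutions converge in $C^\infty[0,T]$ for every $T<T_*$. The limit satisfies (5.2) and $\xi(0)=0$. The uniform bound on $\dot\xi$ shows that $\xi(T)\ne0$ for $T$ close to $T_*$. Hence $y-y'=G*(u-u')$ and $u\ne u'$ on $[0,T]$. □

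## 6 The criterion and its consequences

Theorems 4.1 and 5.1 combine to give the main result.

**Theorem 6.1** *For arbitrary matrices $(A,B,C,D)$, the following statements are equivalent.*

(a) *For every $T>0$, every $x^0$, and every input $q$, the LCS (2.1) has at most one solution $(x,u)$.*

(b) *For every $T>0$ and every $C^\infty$ input $q$, the LCS (2.1) with $x^0=0$ has at most one $C^\infty$ solution $(x,u)$.*

(c) *Conditions (P) and (O) hold.*

We say that the LCS has the *uniqueness property* when these statements hold.

### 6.1 The restriction on the index

Conditions of the following kind have been imposed as hypotheses in the study of low-index LCSs [6]. For irreducible systems they are forced by uniqueness.

**Theorem 6.2** *If $G$ is irreducible and the LCS has the uniqueness property, then $G_{\alpha\alpha}(s)^{-1}=O(s)$ for every $\alpha$. Thus every mode has index at most two.*

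*Proof* Conditions (P) and (O) hold. The claim is clear for constant $G$, so assume that the system is reduced.

There is a sequence $h\to0$ along which $\omega(h)\le h^{-1/(2n)}$; otherwise the series (3.2) would converge. Along this sequence, Proposition 3.1 and (3.1) give $N(\Phi_\alpha(h))\le2$, and hence $\|\Phi_\alpha(h)\|\le ch^{-1/2}$. Being rational in $h$, the matrix $\Phi_\alpha(h)$ has no pole at zero.

Suppose $(D^h_{\alpha\alpha})^{-1}=h^{-d}(Q+O(h))$ with $Q\ne0$ and $d\ge2$. Multiplying by $D^h_{\alpha\alpha}$ on either side gives $D_{\alpha\alpha}Q=QD_{\alpha\alpha}=0$. Since $\Phi_\alpha$ has no pole, $B_{\cdot\alpha}QC_{\alpha\cdot}=0$. These identities give $G_{\alpha\alpha}(s)QC_{\alpha\cdot}=0$, so $QC_{\alpha\cdot}=0$. Then $QG_{\alpha\alpha}(s)=0$, so $Q=0$, a contradiction. □

Irreducibility cannot be omitted. The matrix

$$G(s)=\begin{bmatrix}1/s&1\\0&1/s\end{bmatrix}$$

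satisfies (P) and (O), but its inverse grows like $s^2$.

### 6.2 Existence and convergence of time stepping

Write $\mathrm{SOL}(r,D)$ for the solution set of the LCP $0\le u\perp r+Du\ge0$. Call $x^0$ *consistent* with $q$ if $\mathrm{SOL}(Cx^0+q(0),D)\ne\emptyset$.

**Theorem 6.3** *Let $G$ be irreducible and let $D$ be positive semidefinite, not necessarily symmetric. Conditions (P) and (O) hold if and only if (2.1) has exactly one solution for every $T$, every Lipschitz input $q$, and every consistent $x^0$.*

*In that case, for such data, the scheme (2.3) has unique iterates for small $h$. As $h\downarrow0$ with $T/h$ an integer, the piecewise linear interpolants of $x^{h,i}$ converge uniformly to $x$, and the piecewise constant interpolants of $u^{h,i}$ converge weakly in $L^2(0,T)$ to $u$.*

*Proof* A smooth branching has a Lipschitz input and a consistent initial state. Hence the conditions are necessary.

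Assume (P) and (O). The solution map of the LCP with the P-matrix $D^h$ is single-valued, continuous, and piecewise linear [10]. Its pieces are given by the matrices $-(D^h_{\alpha\alpha})^{-1}$. By Theorem 6.2, its Lipschitz constant is at most $c/h$.

Put $r^i\equiv Cx^{h,i}+q(ih)$. The set $\mathrm{SOL}(r^i,D)$ is nonempty: for $i=0$ by consistency, and for $i\ge1$ because it contains $u^{h,i}$. Hoffman's bound, applied to the complementary pattern of one of its elements, provides $\bar u\in\mathrm{SOL}(r^i,D)$ with $\|\bar u\|\le c\|r^i\|$. Now

$$\bar u\in\mathrm{SOL}\big(r^i-(D^h-D)\bar u,\ D^h\big),\qquad u^{h,i+1}\in\mathrm{SOL}\big(CE_hx^{h,i}+q((i+1)h),\ D^h\big).$$

The two data vectors differ by at most $ch(1+\|x^{h,i}\|)$. Therefore

$$\|u^{h,i+1}\|\le c\,(1+\|x^{h,i}\|),\qquad\|x^{h,i+1}-x^{h,i}\|\le ch\,(1+\|x^{h,i}\|).$$

The discrete Gronwall inequality bounds all iterates independently of $h$.

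We finish as in [20, Theorem 7.1(b)]. Every sequence of step sizes tending to zero has a subsequence along which the interpolants converge, in the stated senses, to a pair $(x,u)$. The differential equation and the inequalities $u,y\ge0$ pass to the limit. Since $D$ is positive semidefinite, $\int u^TDu$ is weakly lower semicontinuous, so $\int_0^Tu^Ty\le0$. Thus $(x,u)$ is a solution. It is unique by Theorem 4.1, and hence the whole family converges. □

### 6.3 Special cases and an example

Assume (P). If the system is passive with a positive definite storage matrix $W$, then $\xi^TWw\le0$ for all $w\in\mathbf F(\xi)$. The equivalence (3.1), whose proof uses only (P), then gives $\rho_J(h)\le1$. So passivity verifies (O) with a single quadratic norm.

Suppose next that (P) holds, $G$ is irreducible, and all modes have index at most two. Then $\Phi_\alpha(h)=\Pi_\alpha+O(h)$ for certain matrices $\Pi_\alpha$.

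- If the products of the $\Pi_\alpha$ are bounded, then $\rho(h)\le1+ch$ and the uniqueness property holds.
- If one such product has spectral radius greater than one, then $\rho(h)\ge1+c$ for small $h$ and the property fails.

Between these cases, the terms of order $h$ matter.

*Example 6.1* Let $\kappa\ge0$, $B=I$, and $D=0$, with

$$\dot x_1=\kappa x_3+u_1,\qquad\dot x_i=u_i\quad(i=2,3,4),\qquad C=\begin{bmatrix}1&-1&0&0\\1&1&0&0\\0&-1&1&-1\\0&0&1&1\end{bmatrix}.$$

Since $z^TCBz=\|z\|^2-z_2z_3$, the matrix $CB$ is positive definite. This is an index-two system satisfying condition (D) of [20], and (P) holds for every $\kappa$.

For $\kappa=0$, the classes are $\{1,2\}$ and $\{3,4\}$. Each has a two-dimensional realization whose step matrices map $(z_1,z_2)$ to $(z_1,z_2)$, $(z_2,z_2)$, $(z_1,-z_1)$, or $(0,0)$. All are nonexpansive in the maximum norm, so the uniqueness property holds.

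For $\kappa>0$, the transfer matrix is irreducible. The matrix $\Phi_{\{1,3\}}(h)$ keeps $x_2,x_4$ and replaces $(x_1,x_3)$ by $(x_2,\,x_2+x_4)$. The product $\Phi_{\{2,4\}}(h)\Phi_{\{1,3\}}(h)$ depends only on $(x_2,x_4)$, and acts on these coordinates by

$$-\begin{bmatrix}1+\kappa h&\kappa h\\1&1\end{bmatrix}.$$

Its spectral radius is at least $1+\sqrt{\kappa h}$. Hence $\rho(h)-1\ge c\sqrt h$, and the integral in (O) converges. For every $\kappa>0$, however small, some $C^\infty$ input has two $C^\infty$ solutions, although $B$, $C$, and $D$ have not changed.

## 7 Concluding remarks

We have characterized the time-invariant LCSs on the orthant whose state and multiplier are unique for every input. The criterion is an Osgood condition on the amplification of the Euler scheme. For irreducible systems, it shows that no theory of initial-value problems can guarantee uniqueness for all smooth inputs beyond index two, as long as it admits all smooth solutions.

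Some questions are not settled here. We do not know whether an irreducible LCS can satisfy (O) without satisfying the stronger bound $\rho(h)\le1+ch$. Products from general finite sets of matrices can grow very irregularly [18], and Theorem 6.1 holds whether or not such behavior occurs for Euler steps. We have also not characterized uniqueness of the state alone when the multiplier is not unique, nor treated nonlinear data or general convex sets in place of the orthant.
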